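\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{properties}[theorem]{Properties}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eu}{\mathrm e}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp convergence rates for the relaxation and discretization of Lipschitz regularized image registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study image registration as optimal control of a transport equation with a $W^{1,\infty}$-penalty on the velocity. Haubner and Clason smoothed the maxima in this penalty with a parameter $\gamma$ and discretized the velocity by linear finite elements of size $h$. With an additional $H^{1+\sigma}$-penalty, they proved that minimizers converge for some unspecified coupling of $\gamma$ and $h$. We prove convergence for every coupling, with or without the additional penalty, on Lipschitz domains, and also for time-dependent velocities. For images with $L^1$-smoothness $s\in(0,1]$, the error in the optimal value is $O(\gamma|\ln\gamma|+h^{s/(1+s)})$, uniformly in the weight of the additional penalty. Explicit registration problems without that penalty show that neither term can be improved. In that case the sharp order on meshes aligned with the coordinate axes is $h^s$.
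\end{abstract}

\section{Introduction}

A deformation that matches two images should be invertible, but it should also be allowed to have kinks. Flows of Lipschitz vector fields meet both demands, which makes the $W^{1,\infty}$-norm a natural regularizer. Haubner and Clason \cite{HC} consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_v\ &J(\phi(1,\cdot),\phi_{\mathrm{tar}})+\beta\|v\|_{W_0^{1,\infty}(\Omega)^d}+\frac\alpha2\|v\|_{H^{1+\sigma}}^2\\
&\text{s.t. }\ \partial_t\phi+v\cdot\nabla\phi=0\ \text{ in }(0,1)\times\Omega,\qquad \phi(0,\cdot)=\phi_0 .
\end{aligned}
\end{equation}
Here $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, $\phi_0$ and $\phi_{\mathrm{tar}}$ are the two images, $\beta>0$, and $\sigma\in(0,\frac12)$. We have rescaled the final time to $1$. To describe the norm and its relaxation, let
\[
E_\gamma(u)\coloneqq\gamma\ln\Big(\frac1{|\Omega|}\int_\Omega \eu^{u/\gamma}\dd x\Big)\quad(\gamma>0),\qquad E_0(u)\coloneqq\esssup_\Omega u .
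\]
Let $\mathcal L_0$ be the set of maps $v\mapsto\pm v_j$, let $\mathcal L_1$ be the set of maps $v\mapsto\pm\partial_iv_j$, and put
\begin{equation}\label{eq:Psi}
\Psi_\gamma(v)\coloneqq\sum_{\ell\in\mathcal L_0\cup\mathcal L_1}E_\gamma(\ell v).
\end{equation}
The $W_0^{1,\infty}$-norm in \eqref{eq:problem} is $\Psi_0$. Replacing it by $\Psi_\gamma$ and restricting $v$ to linear finite elements of size $h$ makes the regularizer differentiable. We denote the resulting optimal value by $m_{\gamma,h}$, and that of \eqref{eq:problem} by $m$.

The convergence theorem \cite[Thm.~2.9, Cor.~6.4]{HC} assumes $\alpha>0$, a smooth boundary and stationary velocities. It states that there \emph{exists} a sequence $\gamma_k\to0$ for which discrete minimizers subconverge, weakly in $H^{1+\sigma}$, to a solution of \eqref{eq:problem}. The sequence is constructed from an unknown solution, and no rate is obtained.

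We show that \emph{every} sequence $(\gamma_k,h_k)\to(0,0)$ can be used, and that the convergence is strong in $H^{1+\sigma}$ if $\alpha>0$. We also admit $\alpha=0$, Lipschitz boundaries and time-dependent velocities. Our main result, Theorem~\ref{thm:main}, further gives
\begin{equation}\label{eq:intro}
-C\gamma|\ln\gamma|\ \le\ m_{\gamma,h}-m\ \le\ Ch^{s/(1+s)}
\end{equation}
if $J$ is Lipschitz and $\phi_0$ has smoothness $s\in(0,1]$ in $L^1$. Images of bounded variation have $s=1$. No uniqueness, additional regularity or second-order condition is assumed for the minimizers. On quasi-uniform meshes, a discrete minimizer is optimal for the original problem up to $C(h^{s/(1+s)}+\gamma|\ln h|)$, which tells us how to choose $\gamma$. Theorem~\ref{thm:sharp} shows that for $\alpha=0$ both orders in \eqref{eq:intro} are attained, including the logarithm and for every $s$.

We know of no earlier error estimate for \eqref{eq:problem}. Orlicz approximations of supremal functionals are studied by $\Gamma$-convergence in \cite{BEZ}, and rates are known for $p$-harmonic functions \cite{Bu} and for entropic $\infty$-optimal transport \cite{BCD}. Smoothing before discretizing is the standard route to error bounds in total variation denoising \cite{WL,Ba}, where Cartesian meshes also allow better rates \cite{BNS}. Convex problems with gradient constraints are treated by duality in \cite{ABKK}. Problem \eqref{eq:problem} is not convex, and its relaxation admits velocities that are not Lipschitz. Our lower bound rests on locking on non-aligned meshes, an effect familiar from strongly anisotropic diffusion \cite{BS}.

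For the transport equation we build on \cite{DL,Am}. Uniqueness with exponentially integrable divergence is proved in \cite[Thm.~5.9]{HC}; see \cite{De} and \cite[Thms.~1 and 6]{CJMO} for earlier results, the latter with subexponential integrability. We need two refinements: an error bound in terms of the residual, and stability under weak convergence of the velocities. For bounded divergence such stability results are in \cite{DL,JU}. Their extension to exponentially integrable divergence is raised as a question in \cite[Rem.~5.12]{HC}. Theorem~\ref{thm:stability} gives this extension for sequences bounded in $L^1((0,1),\mathrm{BV})$.

\subsection*{Overview}
Section~\ref{sec:framework} derives convergence and rates from six abstract properties. Section~\ref{sec:norm} constructs smoothing and interpolation operators that almost preserve the regularizers. Section~\ref{sec:transport} treats the transport equation. In Section~\ref{sec:registration} we verify the six properties and prove that the rates are sharp. Two auxiliary proofs are in the appendix.

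Throughout, functions on $\Omega$ are extended by zero, $\Omega^c\coloneqq\R^d\setminus\Omega$, and $\rho_\delta$ is a standard nonnegative mollifier supported in $B_\delta(0)$. The constants $c,C>0$ may change from line to line.

\section{Conceptual framework}\label{sec:framework}

Let $\U$ be a reflexive Banach space with closed subspaces $\U_h$, $h>0$, and put $\U_0\coloneqq\U$. Let $\psi_\gamma,\eta:\U\to[0,\infty]$ for $\gamma\ge0$, and let $j$ be a real function on $\bigcup_\gamma\{\psi_\gamma<\infty\}$. We consider
\begin{equation}\label{eq:abstract}
m_{\gamma,h}\coloneqq\inf_{b\in\U_h}f_\gamma(b),\qquad f_\gamma\coloneqq j+\psi_\gamma+\eta,\qquad m\coloneqq m_{0,0},
\end{equation}
where $f_\gamma=\infty$ whenever $\psi_\gamma=\infty$. The qualitative arguments below follow \cite[Sec.~2]{HC}. The difference is that we approximate the \emph{unrelaxed} functional in $\U_h$, which decouples $\gamma$ from $h$.

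\subsection{Well-posedness}

\begin{properties}[coercivity and continuity]\leavevmode
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item\label{P1} The functions $\psi_\gamma$ and $\eta$ vanish at $0$ and are weakly sequentially lower semicontinuous. Each $\psi_\gamma$ has bounded sublevel sets.
\item\label{P2} The function $j$ is bounded from below and is weakly sequentially continuous on each sublevel set of each $\psi_\gamma$.
\end{enumerate}
\end{properties}

We write $N_\gamma\coloneqq\{b\in\U:\psi_\gamma(b)+\eta(b)\le j(0)-\inf j\}$.

\begin{lemma}\label{lem:exist}
Under \ref{P1}--\ref{P2}, problem \eqref{eq:abstract} has a minimizer for all $\gamma,h\ge0$, and every minimizer lies in $N_\gamma$.
\end{lemma}
\begin{proof}
The set $N_\gamma$ contains $\{f_\gamma\le f_\gamma(0)\}$. The set $N_\gamma\cap\U_h$ is weakly sequentially compact, and $f_\gamma$ is weakly sequentially lower semicontinuous on it.
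\end{proof}

\subsection{Limit considerations}

\begin{properties}[consistency]\leavevmode
\begin{enumerate}[label=\textup{(P\arabic*)},start=3]
\item\label{P3} For each $b\in\U$, $\psi_\gamma(b)\uparrow\psi_0(b)$ as $\gamma\downarrow0$.
\item\label{P4} For each $b\in N_0$ there are $b_h\in\U_h$ with $\limsup_{h\to0}f_0(b_h)\le f_0(b)$.
\end{enumerate}
\end{properties}

\begin{lemma}\label{lem:limit}
Assume \ref{P1}--\ref{P4}. Let $(\gamma_k,h_k)\to(0,0)$, and let $b^k$ be corresponding minimizers. Then $m_{\gamma_k,h_k}\to m$ and $(b^k)$ is bounded. If a subsequence converges weakly to $\bar b$, then $\bar b$ minimizes $f_0$, and $\psi_{\gamma_k}(b^k)\to\psi_0(\bar b)$ and $\eta(b^k)\to\eta(\bar b)$ along this subsequence.
\end{lemma}
\begin{proof}
By \ref{P3} and \ref{P4}, $\limsup m_{\gamma_k,h_k}\le\limsup m_{0,h_k}\le m$. For fixed $\gamma>0$ we have $b^k\in N_\gamma$ for large $k$, so $(b^k)$ is bounded. Along a subsequence with weak limit $\bar b$,
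\[
j(b^k)\to j(\bar b),\qquad\liminf\eta(b^k)\ge\eta(\bar b),\qquad \liminf\psi_{\gamma_k}(b^k)\ge\sup_{\gamma>0}\psi_\gamma(\bar b)=\psi_0(\bar b).
\]
Hence $m\le f_0(\bar b)\le\liminf m_{\gamma_k,h_k}\le\limsup m_{\gamma_k,h_k}\le m$, and each of the three terms converges to its value at $\bar b$. Every subsequence has a weakly convergent subsequence, so the whole sequence of values converges.
\end{proof}

\subsection{Error estimates}

\begin{properties}[quantitative consistency]
There are $s\in(0,1]$, $\delta_0\in(0,\frac12]$ and $c_1,C\ge1$ such that the following hold for $\delta\in(0,\delta_0]$.
\begin{enumerate}[label=\textup{(P\arabic*)},start=5]
\item\label{P5} If $\gamma\in(0,1]$, $\gamma|\ln\delta|\le1$ and $b\in N_\gamma$, then some $w\in\U$ satisfies $f_0(w)\le f_\gamma(b)+C(\delta^s+\gamma|\ln\delta|)$.
\item\label{P6} If $0<c_1h\le\delta$ and $b\in N_0$, then some $w\in\U_h$ satisfies $f_0(w)\le f_0(b)+C(\delta^s+h/\delta)$.
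\end{enumerate}
\end{properties}

\begin{lemma}\label{lem:rate}
Under \ref{P1}--\ref{P6}, estimate \eqref{eq:intro} holds for all sufficiently small $\gamma,h\ge0$, where $0\,|\ln0|\coloneqq0$.
\end{lemma}
\begin{proof}
We have $m_{\gamma,0}\le m_{\gamma,h}\le m_{0,h}$. Apply \ref{P5} with $\delta=\gamma^{1/s}$ to a minimizer of $f_\gamma$, and \ref{P6} with $\delta=h^{1/(1+s)}$ to a minimizer of $f_0$.
\end{proof}

\section{Approximation of the $W_0^{1,\infty}$-norm}\label{sec:norm}

We consider $\Psi_\gamma$ on $H_0^1(\Omega)^d$, allowing the value $\infty$. Let $X\coloneqq H_0^1(\Omega)^d\cap H^{1+\sigma}(\Omega)^d$. Since $\sigma<\frac12$, extension by zero from a bounded Lipschitz domain is bounded in $H^\sigma$ \cite[Sec.~1.4.4]{Gr}. We may therefore equip $X$ with the Hilbert norm
\begin{equation}\label{eq:X}
\|v\|_X^2\coloneqq\|v\|_{H^1}^2+[\nabla v]_{\R^d}^2,\qquad [u]_A^2\coloneqq\int_A\int_A\frac{|u(x)-u(y)|^2}{|x-y|^{d+2\sigma}}\dd x\dd y .
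\end{equation}
Other equivalent norms are discussed in Remark~\ref{rem:norms}.

\subsection{Elementary properties and local averages}

We recall some standard facts for $u,u'\in L^1(\Omega)$; cf.\ \cite[Sec.~4]{HC}. The value $E_\gamma(u)$ is at least the mean of $u$, and it increases to $E_0(u)$ as $\gamma\downarrow0$. By Fatou's lemma, $E_\gamma$ is lower semicontinuous on $L^1(\Omega)$. By H\"older's inequality, it is convex and
\begin{equation}\label{eq:holder}
E_{\gamma+\gamma'}(u+u')\le E_\gamma(u)+E_{\gamma'}(u').
\end{equation}
For $v\in H_0^1(\Omega)^d$ and $\ell\in\mathcal L_1$, the function $\ell v$ has mean zero. Also $E_\gamma(v_j)+E_\gamma(-v_j)\ge0$. Thus
\begin{equation}\label{eq:positive}
E_\gamma(\ell v)\ge0\quad(\ell\in\mathcal L_1),\qquad \sum_{\ell\in\mathcal L_1}E_\gamma(\ell v)\le\Psi_\gamma(v).
\end{equation}
If $\gamma>0$ and $\Psi_\gamma(v)<\infty$, then $\exp((\ell v-E_\gamma(\ell v))/\gamma)$ has mean one. With $L_{\exp}$ denoting the Orlicz space of exponentially integrable functions, it follows that
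\begin{equation}\label{eq:coercive}
\|\nabla v\|_{L_{\exp}}+\|\nabla v\|_{L^r}\le C_r(\Psi_\gamma(v)+\gamma)\qquad(\gamma\ge0,\ 1\le r<\infty).
\end{equation}
In particular, $v$ is continuous on $\R^d$ if $\Psi_\gamma(v)<\infty$.

\begin{lemma}\label{lem:average}
Let $\gamma\ge0$, $\delta\in(0,\frac12]$ and $\Lambda\coloneqq\Psi_\gamma(v)+\gamma|\ln\delta|<\infty$. Let $\pi$ be a probability density on $\R^d$ with $\pi\le C_0\delta^{-d}$. Then, with $C=C(\Omega,C_0)$,
\begin{align}
\textstyle\int\pi\,(\ell v)_+\dd x&\le E_\gamma(\ell v)+C\gamma|\ln\delta|&&\text{for }\ell\in\mathcal L_1,\label{eq:av1}\\
|v(x)-v(y)|&\le C\delta\Lambda&&\text{for }|x-y|\le\delta,\label{eq:av2}\\
E_0(\ell v)&\le E_\gamma(\ell v)+C\gamma|\ln\delta|+C\delta\Lambda&&\text{for }\ell\in\mathcal L_0.\label{eq:av3}
\end{align}
In particular, $\int\pi|\nabla v|\dd x\le C\Lambda$.
\end{lemma}
\begin{proof}
The case $\gamma=0$ is immediate, so let $\gamma>0$. By Jensen's inequality,
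\[
\int\pi\,(\ell v)_+\le\gamma\ln\int\pi\,\eu^{(\ell v)_+/\gamma}\le\gamma\ln\big(1+C_0\delta^{-d}|\Omega|\,\eu^{E_\gamma(\ell v)/\gamma}\big).
\]
Together with \eqref{eq:positive}, this proves \eqref{eq:av1} and the last assertion.

Let $v_r(x)$ be the mean of $v$ over $B_r(x)$. For $r\le\frac12$, the last assertion and Poincar\'e's inequality give $|v_r-v_{r/2}|\le Cr(\Psi_\gamma(v)+\gamma|\ln r|)$. Summing over $r=2^{-k}\delta$ yields $|v-v_\delta|\le C\delta\Lambda$. Since $|\nabla v_\delta|\le C\Lambda$, we obtain \eqref{eq:av2}.

For $\ell\in\mathcal L_0$, let $x_0$ maximize $\ell v$ on $\overline\Omega$. As $|\Omega\cap B_\delta(x_0)|\ge c\delta^d$, Jensen's inequality bounds the mean of $\ell v$ over this set by $E_\gamma(\ell v)+C\gamma|\ln\delta|$. Now \eqref{eq:av2} gives \eqref{eq:av3}.
\end{proof}

\subsection{Smoothing}

Cutting off $v$ near $\partial\Omega$ can increase $\Psi_0(v)$ by a fixed factor. We therefore shrink the support by a change of variables, as in \cite{EG}. There are $\Xi\in C_c^\infty(\R^d)^d$ and $\delta_0\in(0,\frac12]$ such that, for $\delta\le\delta_0$, the map $T_\delta\coloneqq\mathrm{id}+\delta\Xi$ is a diffeomorphism with bi-Lipschitz constant at most $1+C\delta$, and
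\begin{equation}\label{eq:outward}
\dist(x,\Omega^c)\le2\delta\quad\Longrightarrow\quad T_\delta(x)\in\Omega^c;
\end{equation}
see Appendix~\ref{app:outward}. The linear operator
\[
S_\delta v\coloneqq\rho_\delta*(v\circ T_\delta)
\]
thus produces smooth functions that vanish wherever $\dist(\cdot,\Omega^c)\le\delta$.

\begin{lemma}\label{lem:smooth}
Let $\gamma\ge0$, $\delta\in(0,\delta_0]$ and $r\in[1+\sigma,2]$. Whenever the right-hand sides are finite,
\begin{gather}
\|S_\delta v-v\|_{L^\infty}\le C\delta(\Psi_\gamma(v)+\gamma|\ln\delta|),\qquad \|\nabla^2S_\delta v\|_{L^\infty}\le C\delta^{-1}\Psi_0(v),\label{eq:S1}\\
\Psi_0(S_\delta v)\le(1+C\delta)\Psi_\gamma(v)+C\gamma|\ln\delta|,\label{eq:S2}\\
\|S_\delta v\|_X\le(1+C\delta)\|v\|_X,\qquad\|S_\delta v\|_{H^r(\R^d)}\le C\delta^{1+\sigma-r}\|v\|_X.\label{eq:S3}
\end{gather}
\end{lemma}
\begin{proof}
We have $S_\delta v(x)=\int\pi_xv$, where $\pi_x$ is the push-forward of $\rho_\delta(x-\cdot)$ under $T_\delta$. This is a probability density, bounded by $C\delta^{-d}$ and supported in $B_{C\delta}(x)$. The first bound in \eqref{eq:S1} therefore follows from \eqref{eq:av2}. The second follows by placing one derivative on $\rho_\delta$.

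For $\ell\in\mathcal L_0$ we have $E_0(\ell S_\delta v)\le E_0(\ell v)$, because $E_0(\ell v)\ge0$, and we can apply \eqref{eq:av3}. For $\ell\in\mathcal L_1$, the chain rule
\begin{equation}\label{eq:chain}
\nabla(v\circ T_\delta)=(\nabla v\circ T_\delta)(I+\delta\nabla\Xi)
\end{equation}
and Lemma~\ref{lem:average} give
\[
\ell S_\delta v(x)\le\int\pi_x\,\ell v+C\delta\int\pi_x|\nabla v|\le E_\gamma(\ell v)+C\gamma|\ln\delta|+C\delta\Lambda .
\]
Summing over $\ell$ proves \eqref{eq:S2}.

By a change of variables, composition with $T_\delta$ increases $\|\cdot\|_{L^2}$ and $[\cdot]_{\R^d}$ by a factor of at most $1+C\delta$. Multiplication by $\nabla\Xi$ is bounded on $H^\sigma(\R^d)$. By \eqref{eq:chain}, the norm \eqref{eq:X} of $v\circ T_\delta$ is at most $(1+C\delta)\|v\|_X$. Convolution with $\rho_\delta$ does not increase this translation invariant norm, and it maps $H^{1+\sigma}(\R^d)$ to $H^r(\R^d)$ with norm at most $C\delta^{1+\sigma-r}$. This proves \eqref{eq:S3}.
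\end{proof}

\subsection{Discretization}

For $h\in(0,\frac12]$, let $\mathcal T_h$ be a conforming simplicial mesh of an open polyhedral set $\Omega_h\subset\Omega$, with diameters $h_\tau\le h$. We assume that the meshes are uniformly shape regular and that $\Omega_h\supset\{\dist(\cdot,\Omega^c)>c_1h\}$ for a fixed $c_1\ge1$. They need not be nested. Let $V_h\subset X$ be the space of continuous piecewise affine vector fields that vanish outside $\Omega_h$, and let $I_h$ denote nodal interpolation. We call the family of meshes
\begin{itemize}
\item \emph{quasi-uniform} if $|\tau|\ge ch^d$ for all $\tau\in\mathcal T_h$;
\item \emph{aligned} if every simplex has, for each $i$, an edge parallel to the coordinate vector $e_i$;
\item \emph{oblique} if the unit normal $n$ of every facet satisfies $|n\cdot e_1|\ge c$.
\end{itemize}
The Kuhn triangulation of a pixel or voxel grid is aligned. A generic rotation of it is oblique.

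\begin{lemma}\label{lem:interp}
For $c_1h\le\delta\le\delta_0$, the operator $P\coloneqq I_hS_\delta$ maps into $V_h$ and satisfies
\begin{gather}
\|Pv-v\|_{L^\infty}\le C\delta\Psi_0(v),\qquad \Psi_0(Pv)\le(1+C\delta+Ch/\delta)\Psi_0(v),\label{eq:I1}\\
\|Pv\|_X^2\le(1+C\delta+Ch/\delta)\|v\|_X^2.\label{eq:I2}
\end{gather}
On aligned meshes, the term $Ch/\delta$ can be omitted from \eqref{eq:I1}.
\end{lemma}
\begin{proof}
The function $z\coloneqq S_\delta v$ vanishes outside $\Omega_h$, so $I_hz\in V_h$. Put $e\coloneqq I_hz-z$. The standard bound $\|e\|_{L^\infty}+h\|\nabla e\|_{L^\infty}\le Ch^2\|\nabla^2z\|_{L^\infty}$ and Lemma~\ref{lem:smooth} with $\gamma=0$ give \eqref{eq:I1}. On an aligned mesh, $\partial_iI_hz|_\tau$ is the mean of $\partial_iz$ over an edge, and the values of $I_hz$ are convex combinations of values of $z$. Hence $\Psi_0(I_hz)\le\Psi_0(z)$ in that case.

Since $d\le3$, we have $\|e\|_{H^1(\tau)}\le Ch_\tau\|\nabla^2z\|_{L^2(\tau)}$. We also need the fractional version of this estimate; cf.\ \cite{BB}. For almost every pair $(x,y)$, at most two simplices contain $x$ or $y$. Using the boundedness of extension by zero on the reference simplex and scaling, we get
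\[
[\nabla e]_{\R^d}^2\le2\sum_\tau[1_\tau\nabla e]_{\R^d}^2\le C\sum_\tau\Big(h_\tau^{-2\sigma}\|\nabla e\|_{L^2(\tau)}^2+h_\tau^{2-2\sigma}\|\nabla^2z\|_{L^2(\tau)}^2\Big)\le Ch^{2-2\sigma}\|z\|_{H^2}^2 .
\]
By \eqref{eq:S3} and $\sigma<\frac12$, it follows that $\|e\|_X^2\le C(h/\delta)^{2-2\sigma}\|v\|_X^2\le C(h/\delta)\|v\|_X^2$. The inner product of $X$ is given by a Fourier multiplier of order $2+2\sigma$. Therefore
\[
|(z,e)_X|\le C\|z\|_{H^{1+2\sigma}(\R^d)}\|e\|_{H^1}\le C\delta^{-\sigma}\,h\delta^{\sigma-1}\|v\|_X^2=C(h/\delta)\|v\|_X^2 .
\]
Expanding $\|z+e\|_X^2$ proves \eqref{eq:I2}.
\end{proof}

\begin{lemma}\label{lem:inverse}
On quasi-uniform meshes, $\Psi_0(v)\le(1+Ch^2)\Psi_\gamma(v)+C\gamma|\ln h|$ for all $v\in V_h$ and $\gamma\ge0$.
\end{lemma}
\begin{proof}
For $\ell\in\mathcal L_1$, the function $\ell v$ is constant on each simplex $\tau$, and we apply \eqref{eq:av1} with $\pi=1_\tau/|\tau|$ and $\delta=h$. For $\ell\in\mathcal L_0$ we apply \eqref{eq:av3} with $\delta=h^2$.
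\end{proof}

\section{Results for the transport equation}\label{sec:transport}

Let $\mathrm{BV}_0(\Omega)$ be the space of BV functions with zero trace. Let $\mathcal B$ be the set of $b\in L^1((0,1),\mathrm{BV}_0(\Omega))^d$ with $\dv b\in L^1((0,1)\times\Omega)$. For $b\in\mathcal B$ and $\phi_0\in L^\infty(\Omega)$, a \emph{weak solution} of
\begin{equation}\label{eq:transport}
\partial_t\phi+b\cdot\nabla\phi=0\quad\text{in }(0,1)\times\Omega,\qquad\phi(0)=\phi_0,
\end{equation}
is a weakly$^*$ continuous map $\phi:[0,1]\to L^\infty(\Omega)$ that satisfies the initial condition and solves the equation in distributions. Here $b\cdot\nabla\phi\coloneqq\dv(b\phi)-\phi\dv b$. There is a weak solution with $\|\phi(t)\|_{L^\infty}\le\|\phi_0\|_{L^\infty}$ for all $t$; see \cite{DL} and \cite[Prop.~5.5]{HC}. The following consequence of Ambrosio's renormalization theorem is proved in Appendix~\ref{app:renorm}.

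\begin{proposition}[{cf.\ \cite{Am}}]\label{prop:renorm}
Let $b\in\mathcal B$, and let $u:[0,1]\to L^\infty(\Omega)$ be weakly$^*$ continuous with $\partial_tu+b\cdot\nabla u=r\in L^1((0,1)\times\Omega)$. Then, for $0\le t_0<t_1\le1$,
\[
\|u(t_1)\|_{L^1}=\|u(t_0)\|_{L^1}+\int_{t_0}^{t_1}\!\!\int_\Omega\big(|u|\dv b+r\operatorname{sign}u\big)\dd x\dd t .
\]
\end{proposition}

\subsection{A residual estimate}

Let $\mathcal B_M$ be the set of $b\in\mathcal B$ for which there are functions $k,\nu\ge0$ with
\begin{equation}\label{eq:BM}
\|k\|_{L^1(0,1)}\le M,\qquad\|\nu\|_{L^1(0,1)}\le M,\qquad E_{\nu(t)}(\dv b(t))\le k(t)\quad\text{for a.e. }t.
\end{equation}
This is an upper bound on the divergence only. It holds for some $M$ if $\dv b\in L^1((0,1),L_{\exp})$: take $k$ and $\nu$ to be suitable multiples of $\|\dv b(t)\|_{L_{\exp}}$.

\begin{lemma}\label{lem:residual}
Let $b\in\mathcal B_M$, and let $\phi$ be a weak solution of \eqref{eq:transport}. Let $\tilde\phi\in W^{1,1}((0,1)\times\Omega)$ have a bounded spatial gradient, and assume $|\phi|,|\tilde\phi|\le K$. Put
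\[
y(t)\coloneqq\|\phi(t)-\tilde\phi(t)\|_{L^1},\qquad\varrho\coloneqq\|\partial_t\tilde\phi+b\cdot\nabla\tilde\phi\|_{L^1((0,1)\times\Omega)} .
\]
Then, for $t_0\le t$ and $\lambda\ge0$,
\begin{equation}\label{eq:res1}
y(t)\le\exp\Big(\int_{t_0}^t(k+\lambda\nu)\Big)\Big(y(t_0)+\varrho+2K|\Omega|\,\eu^{-\lambda}\int_{t_0}^t\nu\Big).
\end{equation}
Moreover, there are $\theta=\theta(M)>0$ and $C=C(M,K,|\Omega|)$ such that
\begin{equation}\label{eq:res2}
\sup_ty(t)\le C(y(0)+\varrho)^\theta .
\end{equation}
\end{lemma}
\begin{proof}
From $x_+\le\eu^x$ and \eqref{eq:BM} we obtain $\int_\Omega(\dv b-k-\lambda\nu)_+\dd x\le|\Omega|\nu\eu^{-\lambda}$ for a.e.\ $t$. This also holds where $\nu(t)=0$. For $u=\phi-\tilde\phi$ it follows that
\[
\int_\Omega|u|\dv b\dd x\le(k+\lambda\nu)y+2K|\Omega|\nu\eu^{-\lambda}.
\]
Proposition~\ref{prop:renorm} and Gr\"onwall's inequality give \eqref{eq:res1}.

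Since $y\le2K|\Omega|$, we may assume $\varrho\le1$ in \eqref{eq:res2}. Choose $0=t_0\le\dots\le t_n=1$ with $n=\lceil2M\rceil$ and $\int_{t_i}^{t_{i+1}}\nu\le\frac12$. Let $a_i\coloneqq\varrho+\sup_{t\le t_i}y(t)$, so that $a_i\le1+2K|\Omega|$. Apply \eqref{eq:res1} on $[t_i,t_{i+1}]$ with $\lambda=\max(0,-\ln a_i)$, or with $\lambda\to\infty$ if $a_i=0$. This gives $a_{i+1}\le Ca_i^{1/2}$, and hence \eqref{eq:res2} with $\theta=2^{-n}$.
\end{proof}

\subsection{Stability}

For $\alpha=0$, or for time-dependent controls, the regularizer gives no strong compactness of the divergences. The next result does not require it. The duality argument in its first step is modelled on \cite{BC}.

\begin{theorem}[stability]\label{thm:stability}
For $b\in\mathcal B_M$, the weak solution $\phi$ of \eqref{eq:transport} is unique. Let $(b^n)\subset\mathcal B_M$ be bounded in $L^1((0,1),\mathrm{BV}(\Omega))^d$ and converge to $b$ weakly in $L^1((0,1)\times\Omega)^d$. Let $(\phi_0^n)$ be bounded in $L^\infty(\Omega)$ and converge to $\phi_0$ in $L^1(\Omega)$. Then the corresponding solutions satisfy
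\[
\sup_{t\in[0,1]}\|\phi^n(t)-\phi(t)\|_{L^r(\Omega)}\to0\qquad\text{for all }r\in[1,\infty).
\]
\end{theorem}
\begin{proof}
We first show that the pairs $(z(0),\partial_tz+b\cdot\nabla z)$ with $z\in C_c^\infty(\R^{1+d})$ are dense in $L^1(\Omega)\times L^1((0,1)\times\Omega)$. Suppose that a pair of bounded functions $(u_0,u)$ annihilates them. Then $\partial_tu+\dv(bu)=0$, and the weakly$^*$ continuous representative of $u$ satisfies $u(0)=u_0$ and $u(1)=0$. Proposition~\ref{prop:renorm} with right-hand side $-u\dv b$ shows that $\|u(t)\|_{L^1}$ is constant. Hence $u=0$ and $u_0=0$, and density follows from the Hahn--Banach theorem.

Given $\epsilon>0$, we can thus choose $z$ with $\|z(0)-\phi_0\|_{L^1}+\|\partial_tz+b\cdot\nabla z\|_{L^1}\le\epsilon$. To absorb oscillations of $b^n$ in time, define
\[
c^n(t,x)\coloneqq\int_0^t\big(\rho_\delta*(b-b^n)\big)(t',x)\cdot\nabla z(t',x)\dd t' .
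\]
For fixed $\delta$, weak convergence implies that $c^n$ and $\nabla c^n$ tend to zero pointwise. These functions are uniformly Lipschitz in $x$. They are equicontinuous in $t$, because a weakly convergent sequence in $L^1$ is equi-integrable. So they tend to zero uniformly. For $z^n\coloneqq z+c^n$ we compute
\[
\partial_tz^n+b^n\cdot\nabla z^n=(\partial_tz+b\cdot\nabla z)+\big((b^n-b)-\rho_\delta*(b^n-b)\big)\cdot\nabla z+b^n\cdot\nabla c^n .
\]
By the BV bound, the middle term has $L^1$-norm at most $C\delta\|\nabla z\|_{L^\infty}$. We fix $\delta$ so that this is at most $\epsilon$. The last term tends to zero in $L^1$.

Let $\phi$ and $\phi^n$ be any weak solutions bounded by a common constant $K$. Truncating $z$ and $z^n$ at $\pm K$ does not increase their residuals, their initial errors or their mutual distance. Applying \eqref{eq:res2} to both truncations gives
\[
\limsup_{n\to\infty}\ \sup_t\|\phi^n(t)-\phi(t)\|_{L^1}\le C\epsilon^\theta .
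\]
Now let $\epsilon\to0$. Taking constant sequences proves uniqueness. The unique solutions are uniformly bounded by the existence result, so the convergence follows for $r=1$, and by interpolation for all $r<\infty$.
\end{proof}

We write $\phi_b$ for the solution of \eqref{eq:transport}. If $b\in L^1((0,1),H_0^1(\Omega)^d)$ and $\int_0^1\Psi_\gamma(b(t))\dd t<\infty$, then \eqref{eq:holder} and \eqref{eq:positive} show that \eqref{eq:BM} holds with
\begin{equation}\label{eq:knu}
k(t)=\Psi_\gamma(b(t)),\qquad\nu(t)=d\gamma .
\end{equation}
For rates we assume that, for some $s\in(0,1]$,
\begin{equation}\label{eq:image}
\|\phi_0\|_{L^\infty}\le K,\qquad\|\phi_0(\cdot+y)-\phi_0\|_{L^1(\R^d)}\le K|y|^s\quad\text{for all }y\in\R^d .
\end{equation}
Every $\phi_0\in\mathrm{BV}(\Omega)\cap L^\infty(\Omega)$ satisfies this with $s=1$ and some $K$.

\begin{lemma}\label{lem:state}
Assume \eqref{eq:image}, and let $\gamma\in[0,1]$ and $\delta\in(0,1]$. Let $b,w\in L^1((0,1),H_0^1(\Omega)^d)$ satisfy
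\[
\int_0^1\Big(\Psi_\gamma(b(t))+\Psi_0(w(t))+\delta^{-1}\|b(t)-w(t)\|_{L^\infty}\Big)\dd t\le M .
\]
Then $\|\phi_b(1)-\phi_w(1)\|_{L^1}\le C(\delta^s+\gamma)$ with $C=C(M,K,\Omega)$.
\end{lemma}
\begin{proof}
By \eqref{eq:image}, $\|\rho_\delta*\phi_0-\phi_0\|_{L^1}\le K\delta^s$ and $\|\nabla(\rho_\delta*\phi_0)\|_{L^1}\le C\delta^{s-1}$. Let $\tilde\phi(t)$ be the composition of $\rho_\delta*\phi_0$ with the inverse of the flow of $w$ at time $t$. This flow is bi-Lipschitz with constant at most $\eu^{CM}$. Hence $\tilde\phi$ is admissible in Lemma~\ref{lem:residual}, and $\|\nabla\tilde\phi(t)\|_{L^1}\le C\delta^{s-1}$. Its residual for the field $w$ is zero. Its residual for $b$ is $\|(b-w)\cdot\nabla\tilde\phi\|_{L^1}\le C\delta^s$. Compare both $\phi_b$ and $\phi_w$ with $\tilde\phi$, using \eqref{eq:res1} with \eqref{eq:knu} and $\lambda=0$.
\end{proof}

\section{Analysis of the image registration problem}\label{sec:registration}

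\subsection{Convergence and error estimates}

Fix $p\in(1,\infty]$ and put $q\coloneqq\min(p,2)$. Let $\U$ be either $L^q((0,1),H_0^1(\Omega)^d)$ or its subspace of stationary fields, and let $\U_h$ consist of the elements of $\U$ with values in $V_h$. For $\alpha\ge0$ and $\beta>0$ we set
\begin{equation}\label{eq:setting}
j(b)\coloneqq J(\phi_b(1),\phi_{\mathrm{tar}}),\qquad\psi_\gamma(b)\coloneqq\beta\|\Psi_\gamma(b(\cdot))\|_{L^p(0,1)},\qquad\eta(b)\coloneqq\frac\alpha2\int_0^1\|b(t)\|_X^2\dd t .
\end{equation}
If $\alpha>0$, then $\eta=\infty$ outside $L^2((0,1),X)$. If $\alpha=0$, then $\eta\equiv0$. For stationary fields, \eqref{eq:abstract} is problem \eqref{eq:problem} together with its relaxation and discretization.

\begin{theorem}[convergence and rates]\label{thm:main}
Let $\|\phi_0\|_{L^\infty}\le K$. Let $J(\cdot,\phi_{\mathrm{tar}})$ be bounded from below and $L^1$-continuous on $\{\|\phi\|_{L^\infty}\le K\}$.
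\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $\gamma\ge0$ and $h\in[0,\frac12]$, the functional $f_\gamma$ has a minimizer $b_{\gamma,h}$ in $\U_h$.
\item For every sequence $(\gamma_k,h_k)\to(0,0)$ we have $m_{\gamma_k,h_k}\to m$, and any corresponding minimizers have a subsequence that converges weakly in $\U$. The limit of every such subsequence minimizes $f_0$, and the states converge in $L^r(\Omega)$ for all $r<\infty$, uniformly in time. If $\alpha>0$, the controls converge strongly in $L^2((0,1),X)$. Stationary controls converge uniformly, and their gradients converge weakly$^*$ in $L_{\exp}$.
\end{enumerate}
Assume in addition that \eqref{eq:image} holds and that $J(\cdot,\phi_{\mathrm{tar}})$ is $L$-Lipschitz with respect to the $L^1$-norm on $\{\|\phi\|_{L^\infty}\le K\}$. Then the following hold for $\gamma,h\in[0,c]$.
\begin{enumerate}[label=\textup{(\roman*)},start=3]
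\item $-C\gamma|\ln\gamma|\le m_{\gamma,h}-m\le Ch^{s/(1+s)}$.
\item On quasi-uniform meshes and for $h>0$, every discrete minimizer satisfies
\[
0\le f_0(b_{\gamma,h})-m\le C\big(h^{s/(1+s)}+\gamma|\ln h|\big).
\]
\item If $\alpha=0$ and the meshes are aligned, then $h^{s/(1+s)}$ can be replaced by $h^s$ in \textup{(iii)} and \textup{(iv)}.
\end{enumerate}
The constants $c,C$ depend only on $\Omega,\sigma,\beta,s,K,L$ and the mesh constants. In particular, they do not depend on $\alpha$ or $p$.
\end{theorem}

On bounded subsets of $L^\infty(\Omega)$, all $L^r$-topologies with $r<\infty$ coincide. So (i) and (ii) cover all functionals $J$ considered in \cite[Sec.~6]{HC}. The Lipschitz condition holds for $J=\|\phi-\phi_{\mathrm{tar}}\|_{L^r}^r$ with $1\le r<\infty$ and bounded $\phi_{\mathrm{tar}}$.

\begin{proof}
We verify \ref{P1}--\ref{P6}, applying the operators of Section~\ref{sec:norm} at each fixed time.

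The function $\Psi_\gamma$ is nonnegative, convex and lower semicontinuous on $H_0^1(\Omega)^d$. By Fatou's lemma the same holds for $\psi_\gamma$ on $\U$, so $\psi_\gamma$ is weakly lower semicontinuous. Its sublevel sets are bounded by \eqref{eq:coercive}. Weak compactness of balls in $L^2((0,1),X)$ gives the lower semicontinuity of $\eta$. This proves \ref{P1}. Property \ref{P2} follows from \eqref{eq:knu} and Theorem~\ref{thm:stability}, and \ref{P3} from monotone convergence.

For \ref{P4}, let $b\in N_0$ and $b_h\coloneqq I_hS_{\sqrt h}\,b$ for small $h$. Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:recovery}
\psi_0(b_h)\le(1+C\sqrt h)\psi_0(b),\qquad\eta(b_h)\le(1+C\sqrt h)\eta(b),
\end{equation}
and $b_h\to b$ in $L^1((0,1),L^\infty)$. Being bounded in $\U$, the fields $b_h$ converge weakly to $b$. Hence $j(b_h)\to j(b)$, which proves \ref{P4}.

Lemmas~\ref{lem:exist} and \ref{lem:limit} now give (i), the convergence of the values, and the optimality of weak limits. The states converge by Theorem~\ref{thm:stability}. For $\alpha>0$, weak convergence and convergence of $\eta$ imply strong convergence in the Hilbert space $L^2((0,1),X)$. For stationary controls we use \eqref{eq:coercive}. It gives uniform convergence by the compact Sobolev embedding. It also gives weak$^*$ convergence of the gradients, since bounded functions are dense in the predual $L\log L$ of $L_{\exp}$. This completes (ii).

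Under the additional assumptions, $\psi_\gamma+\eta\le2KL|\Omega|$ on $N_\gamma$. In the situation of \ref{P5}, take $w=S_\delta b$. By Lemma~\ref{lem:smooth},
\[
\psi_0(w)\le\psi_\gamma(b)+C(\delta+\gamma|\ln\delta|),\qquad\eta(w)\le\eta(b)+C\delta,\qquad\|w-b\|_{L^1((0,1),L^\infty)}\le C\delta .
\]
Since $\gamma|\ln\delta|\le1$, Lemma~\ref{lem:state} applies with a uniform $M$ and gives $|j(w)-j(b)|\le C(\delta^s+\gamma)$. This proves \ref{P5}. For \ref{P6}, take $w=I_hS_\delta b$ and argue in the same way with Lemma~\ref{lem:interp} and $\gamma=0$. Lemma~\ref{lem:rate} then yields (iii).

On quasi-uniform meshes, Lemma~\ref{lem:inverse} gives
\begin{equation}\label{eq:discretegap}
m_{0,h}\le f_0(b_{\gamma,h})\le m_{\gamma,h}+C(h^2+\gamma|\ln h|),
\end{equation}
and (iv) follows. In the situation of (v), property \ref{P6} holds without the term $h/\delta$, and we choose $\delta=c_1h$.
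\end{proof}

\begin{remark}[other norms on $X$]\label{rem:norms}
Let $\alpha>0$. By \eqref{eq:recovery}, $b_h\to b$ strongly in $L^2((0,1),X)$. Hence (i) and (ii) hold for every equivalent Hilbert norm on $X$.

For stationary fields we also obtain rates when $[\nabla v]_{\R^d}$ in \eqref{eq:X} is replaced by $[\nabla v]_\Omega$, with constants that now depend on $\alpha$. For $A\supset\Omega$ we have
\[
[\nabla v]_A^2=[\nabla v]_\Omega^2+2\int_\Omega|\nabla v|^2\kappa_A\dd x,\qquad\kappa_A(x)\coloneqq\int_{A\setminus\Omega}|x-y|^{-d-2\sigma}\dd y\le C\dist(x,\Omega^c)^{-2\sigma}.
\]
The last function lies in $L^r(\Omega)$ for some $r>1$. Interpolation changes $\nabla S_\delta v$ uniformly by $O(h/\delta)$. Taking $A=\R^d$, we see that it still increases the squared norm by $O(h/\delta)$. For the smoothing step take $A=\Omega+B_{C\delta}(0)$. The proof of \eqref{eq:S3} gives $[\nabla S_\delta v]_\Omega\le[\nabla v]_A+C\delta\|v\|_X$, and Fubini's theorem gives $\|\kappa_A\|_{L^1}\le C\delta^{1-2\sigma}$. The additional error is thus $O(\delta^{1-2\sigma})$ on $N_0$. On $N_\gamma$ with $\gamma\le1$ it is bounded by a positive power of $\delta$, by \eqref{eq:coercive} and H\"older's inequality. So (iii) and (iv) hold for this norm with $\min(s,1-2\sigma)$ in place of $s$.
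\end{remark}

\subsection{A family of problems with known solutions}

For the rest of this section, the fields are stationary and
\begin{equation}\label{eq:example}
\Omega=(-15,15)^d,\qquad\alpha=0,\qquad J(\phi,\phi_{\mathrm{tar}})=\|\phi-\phi_{\mathrm{tar}}\|_{L^1}.
\end{equation}
Write $x=(x_1,x')$. Let $g:\R\to[0,1]$ be $1$-Lipschitz and supported in $[-1,1]$, and define
\[
G(x')\coloneqq g(x_2)+\sum_{i=2}^d(1-|x_i-4|)_+,\qquad U(x)\coloneqq\min\big\{8,\ \dist(x,\Omega^c),\ \max\{1,\,x_1+4+G(x')\}\big\}.
\]
Then $|\partial_iU|\le1$ and $U\ge\min\{1,\dist(\cdot,\Omega^c)\}$. For $x'\in(-7,7)^{d-1}$,
\begin{equation}\label{eq:U}
U(x)=\begin{cases}x_1+4+G(x')&\text{if }|x_1|\le2,\\ 8&\text{if }5\le x_1\le7,\\ 15-x_1&\text{if }7\le x_1\le15.\end{cases}
\end{equation}
Let $S\coloneqq(-1,1)\cup(6,10)$, let $\vartheta:\R\to[0,\frac12]$ be a Borel function, and let $a\in(0,\frac1{200}]$. We set
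\[
v^*\coloneqq aUe_1,\qquad\phi_0(x)\coloneqq1_S(x_1)+\vartheta(x_1),\qquad\phi_{\mathrm{tar}}\coloneqq\phi_{v^*}(1).
\]
Thus $j(v^*)=0$ and $\Psi_0(v^*)=(8+2d)a\le14a$. We use the nested boxes
\[
Q_k\coloneqq\big(-\tfrac k8,\tfrac k8\big)\times\big(-\tfrac{k+1}2,\tfrac{k+1}2\big)^{d-1},\qquad k=1,\dots,4 .
\]
For $v\in W_0^{1,\infty}(\Omega)^d$ we write
\[
u\coloneqq v_1,\qquad\zeta\coloneqq\Psi_0(v-ue_1),\qquad\Gamma\coloneqq f_0(v)-f_0(v^*).
\]
Let $Y$ be the backward flow, defined by $\partial_tY=-v(Y)$ and $Y(0,x)=x$, so that $\phi_v(1)=\phi_0\circ Y(1,\cdot)$. A star marks the corresponding objects for $v^*$.

The idea is that each nonzero term of $\Psi_0(v^*)$ is needed to move the four edges of $S$ to their targets. Reducing any of these terms causes a proportional mismatch.

\begin{lemma}\label{lem:growth}
There are $a,\beta,C>0$, independent of $g$ and $\vartheta$, such that $v^*$ minimizes $f_0$. More precisely, $\Gamma\ge\beta a$ if $\Psi_0(v)>15a$, and otherwise
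\begin{equation}\label{eq:growth}
j(v)+\zeta+\|\partial_1u-a\|_{L^1(Q_4)}+\|u-aU\|_{L^1(Q_4)}\le C\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
The first case is clear, so let $\Psi_0(v)\le15a$. Then each coordinate of a trajectory changes by less than $\frac18$ in unit time. Until $a$ and $\beta$ are fixed, $C$ depends only on $d$. For $n\in\partial S=\{-1,1,6,10\}$, let $\xi_n(t,x')$ solve $\partial_t\xi_n=u(\xi_n,x')$ with $\xi_n(0,x')=n$. Put
\[
D\coloneqq\sum_{n\in\partial S}\int_{(-15,15)^{d-1}}|\xi_n(1,x')-\xi_n^*(1,x')|\dd x' .
\]

\emph{Step 1: the mismatch controls the edges.} Let $\bar Y$ be the backward flow of $ue_1$. We have $|Y_i-x_i|\le\zeta$ for $i\ge2$, so Gr\"onwall's inequality gives $|Y_1-\bar Y_1|\le Ca\zeta$. At $t=1$, the functions $1_S(Y_1)$ and $1_S(\bar Y_1)$ can therefore differ only where $\dist(\bar Y_1,\partial S)\le Ca\zeta$. This set has measure at most $Ca\zeta$, since $\bar Y$ is bi-Lipschitz. For fixed $x'$, the function $1_S(\bar Y_1)$ is the indicator of $(\xi_{-1},\xi_1)\cup(\xi_6,\xi_{10})$. Hence $\|1_S(\bar Y_1)-1_S(Y_1^*)\|_{L^1}=D$. Finally, $0\le\vartheta\le\frac12$ implies $\|1_S(Y_1)-1_S(Y_1^*)\|_{L^1}\le2j(v)$. Together,
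\begin{equation}\label{eq:D}
D\le2j(v)+Ca\zeta .
\end{equation}

\emph{Step 2: the edges control the norm.} Let $A_0\coloneqq E_0(u)$, $A_i^\pm\coloneqq E_0(\pm\partial_iu)$ and $\epsilon\coloneqq(A_1^+-a)_+$. All these numbers lie in $[0,15a]$. The differential equation and $u(15,x')=0$ give, at $t=1$,
\[
\xi_6-6\le A_0,\qquad\xi_1-\xi_{-1}\le2\eu^{A_1^+},\qquad15-\xi_{10}\ge5\eu^{-A_1^-}.
\]
By \eqref{eq:U}, for $v^*$ and $x'\in(-7,7)^{d-1}$ the left-hand sides equal $8a$, $2\eu^a$ and $5\eu^{-a}$. Averaging over these $x'$ yields
\begin{equation}\label{eq:A1}
A_0\ge8a-CD,\qquad A_1^+\ge a+\epsilon-CD,\qquad A_1^-\ge a-CD .
\end{equation}
Let $i\ge2$ and $z_\pm(t)\coloneqq\pm(\xi_1(t,x'+\frac12e_i)-\xi_1(t,x'))$. Then $z_\pm(0)=0$, and $\dot z_\pm\le A_1^+z_\pm+\frac12A_i^\pm$ wherever $z_\pm\ge0$. Thus
\[
z_\pm(1)\le\tfrac12A_i^\pm\,\mu(A_1^+),\qquad\mu(A)\coloneqq\int_0^1\eu^{At}\dd t .
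\]
Take $x'\in(-7,7)^{d-1}$ with $x_i\in(3,\frac72)$ for the sign $+$, and with $x_i\in(4,\frac92)$ for the sign $-$. There $z_\pm^*(1)=\frac12a\mu(a)$ by \eqref{eq:U}. Averaging gives $A_i^\pm\mu(A_1^+)\ge a\mu(a)-CD$. Since $\mu(A_1^+)\le\mu(a)+C\epsilon$, we obtain
\begin{equation}\label{eq:A2}
A_i^\pm\ge a-CD-Ca\epsilon .
\end{equation}
Now $\Psi_0(v)\ge\zeta+A_0+\sum_{i=1}^d(A_i^++A_i^-)$. Inserting \eqref{eq:D}--\eqref{eq:A2} gives
\[
\Gamma=j(v)+\beta(\Psi_0(v)-\Psi_0(v^*))\ge(1-C\beta)j(v)+\beta(1-Ca)(\zeta+\epsilon).
\]
We fix $a$ and $\beta$ with $Ca\le\frac12$ and $C\beta\le\frac12$, and from now on let constants depend on them. It follows that $v^*$ is a minimizer and that $j(v)+\zeta+\epsilon+D\le C\Gamma$.

\emph{Step 3: the velocity between two edges.} For a.e.\ $x'\in(-3,3)^{d-1}$, put
\[
z\coloneqq\xi_1-\xi_{-1}\in(0,3),\qquad R(t,x')\coloneqq\int_{\xi_{-1}}^{\xi_1}|\partial_1u-a|\dd x_1 .
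\]
Since $\partial_1u-a\le\epsilon$, we have $\partial_1u-a\le2\epsilon-|\partial_1u-a|$. Hence $\dot z\le az+6\epsilon-R$. As $z^*(1)=2\eu^a$, this implies $\int_0^1R\dd t\le|z(1)-z^*(1)|+C\epsilon$, and so
\begin{equation}\label{eq:R}
\int_{(-3,3)^{d-1}}\int_0^1R\dd t\dd x'\le C\Gamma .
\end{equation}
The interval $(\xi_{-1},\xi_1)$ always contains $(-\frac12,\frac12)$, so \eqref{eq:R} bounds the third term in \eqref{eq:growth}.

For the last term, let $e\coloneqq u-aU$ and $y\coloneqq\xi_1-\xi_1^*$. By \eqref{eq:U}, $\dot y=ay+e(\xi_1,x')$, and $|e(\xi_1,x')-e(x_1,x')|\le R$ for $|x_1|<\frac12$. Variation of constants gives
\[
\mu(a)\,|e(x_1,x')|\le|y(1)|+\eu^a\int_0^1R\dd t .
\]
Integrating over $Q_4$ completes the proof.
\end{proof}

The next lemma shows that a nearly optimal field must reproduce the oscillations of $g$. For $\delta\in(0,\frac12]$, let
\[
\Delta_\delta z(x)\coloneqq z(x+\delta e_2)-2z(x)+z(x-\delta e_2),\qquad\omega(\delta)\coloneqq\int_{-1}^1|g(t+\delta)-2g(t)+g(t-\delta)|\dd t .
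\]
We use two choices of $\vartheta$:
\begin{equation}\label{eq:theta}
\vartheta=0\quad\text{if }s=1,\qquad\quad\vartheta(t)=\delta^s\big(t/\delta-\lfloor t/\delta\rfloor\big)1_{(-1/2,1/2)}(t)\quad\text{if }s<1,
\end{equation}
where $\delta^s\le\frac12$ in the second case. In that case the $L^1$-distance between $\vartheta$ and its translate by $y$ is at most $C\min(\delta^s,\delta^{s-1}|y|)\le C|y|^s$. So in both cases $\phi_0$ satisfies \eqref{eq:image} with $K$ independent of $\delta$.

\begin{lemma}\label{lem:osc}
Let $\vartheta$ be given by \eqref{eq:theta}. Suppose that $\Psi_0(v)\le15a$ and that $\nabla u$ has finite total variation $\Theta$ on $Q_3$. Then
\[
\omega(\delta)\le C\big(\delta^2\Theta+\delta^{1-s}\Gamma\big).
\]
\end{lemma}
\begin{proof}
For a Lipschitz function $z$ we have $\Delta_\delta z(x)=\int_0^\delta\big(\partial_2z(x+te_2)-\partial_2z(x+(t-\delta)e_2)\big)\dd t$. If $\partial_2z=z_1+z_2$ with $z_1\in\mathrm{BV}(Q_2)$, it follows that
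\begin{equation}\label{eq:second}
\|\Delta_\delta z\|_{L^1(Q_1)}\le\delta^2|\mathrm Dz_1|(Q_2)+2\delta\|z_2\|_{L^1(Q_2)} .
\end{equation}
On $Q_1$, $\Delta_\delta U$ is the second difference of $g$. Hence \eqref{eq:second} and \eqref{eq:growth} give
\[
c\,\omega(\delta)\le\|\Delta_\delta u\|_{L^1(Q_1)}+4\|u-aU\|_{L^1(Q_2)}\le C(\delta^2\Theta+\Gamma),
\]
which is the claim for $s=1$.

Let $s<1$. The maps $Y(t,\cdot)$ are uniformly bi-Lipschitz and send $Q_2$ into $Q_3$. The chain rule therefore holds almost everywhere and gives $\partial_t\partial_2Y=-\nabla v(Y)\partial_2Y$. The components of $\partial_2Y-e_2$ with index at least $2$ are thus bounded by $C\zeta$, and
\[
\big|\partial_t\partial_2Y_1+a\,\partial_2Y_1+(\partial_2u)(Y)\big|\le C\big(|(\partial_1u)(Y)-a|+\zeta\big).
\]
Put $z\coloneqq Y_1(1,\cdot)$. By variation of constants and \eqref{eq:growth}, $\partial_2z=z_1+z_2$ with
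\[
z_1=-\int_0^1\eu^{-a(1-t)}(\partial_2u)(Y(t,\cdot))\dd t,\qquad\|z_2\|_{L^1(Q_2)}\le C\Gamma .
\]
Composition with a bi-Lipschitz map changes the total variation by at most a bounded factor \cite[Thm.~3.16]{AFP}. So $|\mathrm Dz_1|(Q_2)\le C\Theta$, and \eqref{eq:second} yields
\begin{equation}\label{eq:flowsecond}
\|\Delta_\delta z\|_{L^1(Q_1)}\le C(\delta^2\Theta+\delta\Gamma).
\end{equation}
On $Q_2$, both $z$ and $z^*$ take values in $(-\frac12,\frac12)$. By \eqref{eq:theta}, $|\phi_v(1)-\phi_{\mathrm{tar}}|\ge\delta^{s-1}\dist(z-z^*,\delta\mathbb Z)$ there. Hence
\begin{equation}\label{eq:mod}
\int_{Q_2}\dist(z-z^*,\delta\mathbb Z)\dd x\le\delta^{1-s}j(v)\le C\delta^{1-s}\Gamma .
\end{equation}
By \eqref{eq:U}, $z^*=\eu^{-a}x_1-(1-\eu^{-a})(4+g(x_2))$ on $Q_2$. Thus $|\Delta_\delta z^*|\le2a\delta<\delta/2$ on $Q_1$, so that $|\Delta_\delta z^*|=\dist(\Delta_\delta z^*,\delta\mathbb Z)$. The triangle inequality in $\R/\delta\mathbb Z$ now gives
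\[
c\,\omega(\delta)\le\|\Delta_\delta z^*\|_{L^1(Q_1)}\le\|\Delta_\delta z\|_{L^1(Q_1)}+4\int_{Q_2}\dist(z-z^*,\delta\mathbb Z)\dd x .
\]
The claim follows from \eqref{eq:flowsecond} and \eqref{eq:mod}.
\end{proof}

\subsection{Sharpness of the rates}

\begin{theorem}[lower bounds]\label{thm:sharp}
Consider the setting \eqref{eq:example} with $\beta$ from Lemma~\ref{lem:growth}. Fix a quasi-uniform family of meshes and $s\in(0,1]$. There are $K,c,C>0$ such that the following hold for all sufficiently small $\gamma,h>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For a fixed pair of binary images of bounded variation,
\[
m_{\gamma,0}-m\le-\beta\gamma|\ln\gamma|+C\gamma .
\]
If the meshes are oblique, the same pair satisfies $m_{0,h}-m\ge c\,h^{1/2}|\ln h|^{-2}$.
\item If the meshes are oblique, then for each $h$ there are images with values in $[0,\frac32]$ such that \eqref{eq:image} holds and $m_{0,h}-m\ge c\,h^{s/(1+s)}$.
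\item For meshes of any orientation, there are such images for each $h$ with $m_{0,h}-m\ge c\,h^s$.
\end{enumerate}
The lower bounds for $m_{0,h}-m$ also hold for $m_{\gamma,h}-m$ if $\gamma\le h^2$. For $s=1$ all images can be chosen binary.
\end{theorem}

Binary images remain binary under transport, by renormalization and uniqueness. For them, $J$ coincides with the least squares functional $\|\phi-\phi_{\mathrm{tar}}\|_{L^2}^2$.

\begin{proof}
For any $g$ and $\vartheta$ we have $m=f_0(v^*)$ and $E_0(-aU)=0$. Since $U\ge\min\{1,\dist(\cdot,\Omega^c)\}$, we also have $\int_\Omega\eu^{-aU/\gamma}\dd x\le C\gamma$. Bounding $E_\gamma$ by $E_0$ in all other terms of $\Psi_\gamma(v^*)$, we obtain
\[
m_{\gamma,0}\le f_\gamma(v^*)\le m+\beta E_\gamma(-aU)\le m+\beta\gamma\ln(C\gamma).
\]
This is the first estimate in (i).

Now let $v$ minimize $f_0$ in $V_h$, so that $\Gamma=m_{0,h}-m$. If $\Psi_0(v)>15a$, then $\Gamma\ge\beta a$ and there is nothing to prove. We therefore assume $\Psi_0(v)\le15a$. For small $h$, each facet $F$ that meets $Q_3$ lies between two simplices $\tau,\tau'\subset Q_4$, and $\mathcal H^{d-1}(F)\le Ch^{-1}\min(|\tau|,|\tau'|)$. Since $u$ is continuous, the jump of $\nabla u$ across $F$ is normal to $F$. On an oblique mesh, its length is therefore at most
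\[
C\big|\partial_1u|_\tau-\partial_1u|_{\tau'}\big|\le C\big(\big|\partial_1u|_\tau-a\big|+\big|\partial_1u|_{\tau'}-a\big|\big).
\]
On any mesh its length is at most $C$. Summing over the facets and using \eqref{eq:growth}, we find
\begin{equation}\label{eq:locking}
\Theta\le C\Gamma/h\quad\text{on oblique meshes},\qquad\Theta\le C/h\quad\text{in general}.
\end{equation}

We build $g$ from tents $t\mapsto(2\delta-|t-t_0|)_+$ with nonoverlapping supports in $[-1,1]$. For $|t-t_0|\le\delta$, the second difference with step $\delta$ has modulus $2(\delta-|t-t_0|)$. So each such tent contributes at least $2\delta^2$ to $\omega(\delta)$.

For (ii) and (iii), take $\lfloor1/(2\delta)\rfloor$ tents of equal size and $\vartheta$ from \eqref{eq:theta}. Then $\omega(\delta)\ge\delta/2$, and Lemma~\ref{lem:osc} gives
\begin{equation}\label{eq:dichotomy}
1\le C\big(\delta\Theta+\delta^{-s}\Gamma\big).
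\end{equation}
For (ii) choose $\delta=h^{1/(1+s)}$. Then $\delta/h=\delta^{-s}$, so \eqref{eq:locking} and \eqref{eq:dichotomy} give $\Gamma\ge c\delta^s$. For (iii) choose $\delta=c_2h$, with $c_2$ so small that the first term on the right of \eqref{eq:dichotomy} is at most $\frac12$. Again $\Gamma\ge c\delta^s$.

For (i), take $\vartheta=0$. For each $k\ge1$, use $\lfloor2^{k-2}/k^2\rfloor$ tents with $\delta=2^{-k}$. Their total length is at most $\sum_kk^{-2}<2$, and $\omega(2^{-k})\ge c\,2^{-k}/k^2$ for large $k$. Choose $k$ with $2^{-k}\le\sqrt h<2^{1-k}$. Lemma~\ref{lem:osc} with $s=1$ and \eqref{eq:locking} give $\Gamma\ge c\,\omega(2^{-k})\ge c\,h^{1/2}|\ln h|^{-2}$.

The assertion for $\gamma\le h^2$ follows from \eqref{eq:discretegap}, whose constant is uniform over these examples.
\end{proof}

\section{Conclusion}

The relaxed and discretized registration problems converge for every coupling of $\gamma$ and $h$, and the $H^{1+\sigma}$-penalty is not needed for this. For images of bounded variation and quasi-uniform meshes, any $\gamma\le h^{1/2}/|\ln h|$ yields controls that are optimal for the original problem up to $O(h^{1/2})$. For pure Lipschitz regularization this order is sharp on oblique meshes, while the sharp order on aligned meshes is $h$.

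Our lower bounds concern stationary fields and $\alpha=0$. They show that the estimates of Theorem~\ref{thm:main}, which are uniform in $\alpha\ge0$, cannot be improved. They do not exclude better rates for a fixed $\alpha>0$. As in \cite{HC}, only the control is discretized, and the results concern global minimizers.

\appendix

\section{Construction of the map $T_\delta$}\label{app:outward}

Locally, $\Omega^c$ is the epigraph of a Lipschitz function. Hence $\partial\Omega$ is covered by finitely many balls $B_{r_k}(x_k)$ for which there are unit vectors $n_k$ and constants $c_0,t_0>0$ with
\begin{equation}\label{eq:cone}
y+tn_k+z\in\Omega^c\qquad\text{whenever }y\in\Omega^c\cap B_{2r_k}(x_k),\quad0\le t\le t_0,\quad|z|\le c_0t .
\end{equation}
Choose nonnegative $\chi_k\in C_c^\infty(B_{r_k}(x_k))$ whose sum is $1$ on a neighborhood $O$ of $\partial\Omega$. Put $\Xi\coloneqq\frac2{c_0}\sum_k\chi_kn_k$. For small $\delta$, the map $T_\delta$ is a diffeomorphism with bi-Lipschitz constant at most $1+C\delta$.

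Let $\dist(x,\Omega^c)\le2\delta$ with $\delta$ small. If $x\notin O$, then $x$ has distance at least a fixed constant from $\Omega$, and so $T_\delta(x)\in\Omega^c$. If $x\in O$, pick $y\in\Omega^c$ with $|x-y|\le2\delta$ and write
\[
T_\delta(x)=y+\sum_k\chi_k(x)\Big(\frac{2\delta}{c_0}n_k+(x-y)\Big).
\]
Each summand has the form $tn_k+z$ with $|z|\le c_0t$. All partial sums, starting from $y$, lie within $C\delta$ of $x$, and hence in $B_{2r_k}(x_k)$ whenever $\chi_k(x)>0$. Adding the summands one at a time and using \eqref{eq:cone} proves \eqref{eq:outward}.

\section{Proof of Proposition~\ref{prop:renorm}}\label{app:renorm}

We use the following result \cite[Thm.~3.5]{Am}. Let $b\in L^1_{\mathrm{loc}}(\R,\mathrm{BV}_{\mathrm{loc}}(\R^d))^d$ have locally integrable divergence. If $u\in L^\infty_{\mathrm{loc}}(\R^{1+d})$ satisfies $\partial_tu+b\cdot\nabla u=r\in L^1_{\mathrm{loc}}$, then $\partial_tH(u)+b\cdot\nabla H(u)=H'(u)r$ for every $H\in C^1(\R)$.

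Since $b(t)$ has zero trace, its extension by zero lies in $\mathrm{BV}(\R^d)^d$, and its derivative does not charge $\partial\Omega$. The equation for $u$ also extends to $(0,1)\times\R^d$. To see this, multiply a test function by the cutoff $\min\{1,(\dist(\cdot,\Omega^c)/\epsilon-1)_+\}$. Let $\Sigma_\epsilon\coloneqq\{x\in\Omega:\dist(x,\Omega^c)<\epsilon\}$. The term containing the gradient of the cutoff is bounded by
\[
\frac C\epsilon\int_0^1\!\!\int_{\Sigma_{2\epsilon}}|b|\dd x\dd t\le C\int_0^1|\mathrm Db(t)|(\Sigma_{C\epsilon})\dd t ,
\]
by Poincar\'e's inequality for functions with zero trace, applied in boundary charts. The right-hand side tends to zero by dominated convergence.

Next, replace $u$ by $u(t_0)$ for $t<t_0$ and by $u(t_1)$ for $t>t_1$, and set $b=0$ and $r=0$ at those times. By weak$^*$ continuity, the equation then holds on $\R^{1+d}$. Apply the quoted result with $H(z)=\sqrt{z^2+\epsilon^2}-\epsilon$, and use a test function that equals $1$ near $[t_0,t_1]\times\overline\Omega$. This gives
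\[
\int_\Omega H(u(t_1))\dd x-\int_\Omega H(u(t_0))\dd x=\int_{t_0}^{t_1}\!\!\int_\Omega\big(H(u)\dv b+H'(u)r\big)\dd x\dd t .
\]
The proposition follows by dominated convergence as $\epsilon\to0$.

\end{document}
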